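# Online Non-metric Facility Location with Subadditive Installation Costs: The Optimal Exponent for Every Fixed Number of Facilities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location Problem, Subadditive Installation Costs, Online Algorithms, Competitive Analysis, Set Separation.

**Abstract:** We study non-metric *Online Facility Location* with $m$ facilities and $k$ services, where the cost of each facility is an arbitrary monotone subadditive function of the services installed at it. The cost functions are known in advance, requests for subsets of the services arrive over time, and services may be added to facilities that are already open. We show that, for every fixed $m\ge2$ and with no restriction on running time, the optimal competitive ratio is
$$k^{\frac{m-1}{2m-1}\pm o(1)}.$$
The exponent is thus $1/3$ for two facilities, $2/5$ for three, and $3/7$ for four. The upper bound is attained by a deterministic algorithm and is independent of the number of requests. The lower bound applies to randomized algorithms, even when all distances are zero. For arbitrary $m$, we also give a simple randomized algorithm that is $O(\sqrt k\log(mk)\log(nk))$-competitive on $n$ requests.

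## 1 INTRODUCTION

A provider often runs a few large sites, such as hospitals or data centers, and adds services to them as demand appears. The price of a new service depends on what the site already offers, since services share equipment and staff. Each installation therefore changes the prices of later ones, and it has to be chosen before the later demand is known. We ask how much this lack of knowledge costs.

In *Facility Location with Service Installation Costs* (Shmoys et al., 2004), a facility has an opening cost and a separate price for each service. Markarian (2021) introduced the online non-metric version, OFL-SIC, and stated an $O(\log(nk)\log m)$ competitive ratio for it. That paper closes by asking for algorithms for other facility cost functions, and points out that none is known for general ones.

We address this question for all monotone subadditive costs. Subadditivity is the usual assumption in multi-commodity facility location (Ravi and Sinha, 2010; Castenow et al., 2020). As in Markarian's algorithm, a service may be installed at a facility that is already open.

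**Definition 1.** (Non-metric Online Facility Location with Subadditive Installation Costs, OFL-SUB) *There are $m$ facilities and $k$ services. Facility $i$ has a cost function $f_i:2^{[k]}\to\mathbb R_{\ge0}$, known in advance, such that $f_i(\emptyset)=0$ and*
$$f_i(S)\le f_i(S\cup S')\le f_i(S)+f_i(S')\qquad\text{for all }S,S'\subseteq[k].$$
*Requests $j=1,\dots,n$ arrive one by one. Request $j$ reveals a nonempty set $\sigma_j\subseteq[k]$ and arbitrary distances $d_{1j},\dots,d_{mj}\ge0$. The algorithm keeps a set $S_i$ of services installed at each facility $i$. These sets start empty and can only grow. When $j$ arrives, the algorithm may enlarge them, and must then irrevocably connect $j$ to a set $F_j$ of facilities with $\sigma_j\subseteq\bigcup_{i\in F_j}S_i$. Its total cost, evaluated at the final sets $S_i$, is*
$$\sum_i f_i(S_i)+\sum_j\sum_{i\in F_j}d_{ij}.$$

OFL-SIC is the case in which $f_i(S)$, for $S\neq\emptyset$, is an opening cost plus a sum of service prices. With one facility, installing exactly the requested services is optimal. We therefore assume $m,k\ge2$.

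## 2 OUR CONTRIBUTION

We call an algorithm *$\alpha$-competitive* if, on every input fixed in advance, its expected cost is at most $\alpha$ times the offline optimum $Opt$. We do not restrict running time. The notation $O_m$ hides factors that depend only on $m$, and $\log$ has base 2. Throughout,
$$\theta=\frac{m-1}{2m-1}.$$

Our main result is that $\theta$ is the optimal exponent of $k$ for OFL-SUB, for every fixed $m$.

- There is a deterministic $O_m(k^\theta\log^4k)$-competitive algorithm (Theorem 2).
- Every randomized algorithm has competitive ratio at least $k^\theta\,2^{-O_m(\log^{2/3}k)}$, even when all distances are zero (Theorem 1).

The natural way to handle a general cost function is to approximate it in advance by a simple one. This approach gives a ratio of $O(\sqrt k\log(mk)\log(nk))$ for arbitrary $m$ (Theorem 3). If the services of a facility were frozen at its opening, a ratio of $\Omega(\sqrt k)$ would be unavoidable even at a single location (Castenow et al., 2020). Theorem 2 shows that later installation improves on $\sqrt k$ by a polynomial factor whenever the number of facilities is fixed.

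Our algorithm removes one facility at a time. There are exponentially many ways to overload a facility. However, each of them lies almost entirely inside a set that has a short description and that the optimum avoids at this facility. The requested services in such a set can be handled by the other facilities. The algorithm places weights on these sets and passes their elements, in short batches, to recursive copies of itself.

**Outline.** Section 3 reviews earlier work and the ideas we take from it. Section 4 proves the lower bound. The algorithms are stated in Section 5 and analyzed in Section 6. Section 7 lists open questions.

## 3 RELATED WORK

Offline, Shmoys et al. (2004) gave a constant-factor approximation for metric instances with ordered service prices. Ravi and Sinha (2010) gave an $O(\log k)$-approximation for metric instances with subadditive costs, and Fleischer et al. (2006) obtained a logarithmic approximation in the non-metric case.

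Online, Castenow et al. (2020) studied the metric problem in which the services of a facility are frozen at its opening. They proved a lower bound of $\Omega(\sqrt k+\log n/\log\log n)$. They also gave an $O(\sqrt k\log n/\log\log n)$-competitive algorithm, assuming that the cost per service is smallest for the full set of services. Their $\sqrt k$ lower bound does not apply to Definition 1, where a single facility is trivial. For one service and non-metric distances, Alon et al. (2006) obtained the ratio $O(\log m\log n)$.

A closely related problem is *Online Generalized Scheduling*, in which each machine has a norm on the jobs assigned to it. Kesselheim et al. (2025) gave polylogarithmic ratios for symmetric norms and certain compositions of them. Kesselheim et al. (2026) gave fractional covering algorithms for further classes of norms. Neither gives a polylogarithmic ratio for arbitrary costs. Indeed, the related method of supermodular approximation must lose the square root of the dimension on some norms (Kesselheim et al., 2024). We know of no earlier ratio $k^{1/2-\Omega(1)}$ for arbitrary subadditive costs, even with two facilities and zero distances.

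We use several known ideas. Lemma 1 is a set-system form of the communication protocols for problems with few witnesses (Yannakakis, 1991; Karchmer et al., 1994; Grolmusz and Tardos, 2003), and we prove it in the form we need. Weights that double with use appear in (Awerbuch et al., 1996; Alon et al., 2009). Reserving large cheap sets in advance comes from universal set cover (Jia et al., 2005). Our lower bound uses hidden colors that are revealed too late, as in (Halldórsson and Szegedy, 1994), and nests them recursively, as in (Bartal et al., 2006).

## 4 LOWER BOUND

We construct a random instance in which all distances are zero. The requests are the leaves of a randomly colored tree, and the colors on the path to a leaf determine which facilities are suitable for it. A service carries a short fingerprint of earlier colors and no information about its own path. Using fingerprints keeps the number of services small.

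**The Tree.** Fix an integer $x\ge m$ and put
$$a=2^x,\qquad r=a^x,\qquad g=mx,\qquad H=mx^2,\qquad D=aH.$$
Take the complete ordered $a$-ary tree of height $H$. It has $n=a^H=2^{mx^3}$ leaves. For $0\le\ell\le g$, *layer* $\ell$ consists of the nodes at depth $\ell x$. A node in layer $\ell<g$ has $r$ descendants in layer $\ell+1$. We label them bijectively by the elements of the field $\mathbb F_r$, and write $\xi(w)$ for the label of $w$.

A *coloring* $c$ gives each non-root node a color in $[m]$. We identify the colors with $m$ distinct elements of $\mathbb F_r$. The *history* of a node $u$ is the list, in a fixed order, of the colors of all left siblings of $u$ and all left siblings of its ancestors. Its length depends only on $u$ and is less than $D$.

Let $\varphi_{c,u}$ be the polynomial over $\mathbb F_r$ whose coefficient list is this history. If $u$ has different histories under $c$ and $c'$, then $\varphi_{c,u}$ and $\varphi_{c',u}$ agree at fewer than $D$ points.

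**The Instance.** A service is a leaf together with $g-x$ field elements. The number of services is thus
$$k_0=nr^{g-x}=2^{(2m-1)x^3},\qquad\text{so that}\qquad k_0^\theta=n^{1-1/m}.$$
For a leaf $v$, let $v_\ell$ be the node of layer $\ell$ on its path, and define the service
$$s_c(v)=\Big(v,\ \big(\varphi_{c,v_\ell}(\xi(v_{\ell+1}))\big)_{x\le\ell<g}\Big).$$
For each facility $i$, define
$$B_i(c)=\{s_c(v):\text{all $H$ non-root nodes on the path to $v$ have color }i\},$$
$$T_i(c)=\{s_c(v):\text{at most $H/m$ nodes on the path to $v$ have color }i\}.$$
The cost function of facility $i$ is
$$f_i(S)=\max_{c'}|S\cap B_i(c')|,$$
where $c'$ ranges over all colorings. As a maximum of nonnegative additive functions, it is monotone and subadditive.

The input is generated by choosing $c$ uniformly at random and requesting the single services $s_c(v)$, for the leaves $v$ from left to right. We bound the online and offline costs in two observations.

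**Observation 1.** *Every online algorithm has expected cost at least $n/m^H$.*

*Proof.* It suffices to consider a deterministic algorithm. Let $i(v)$ be the first facility at which $s_c(v)$ is installed once $v$ has been served. This index is determined by the requests up to $v$. These requests depend only on the colors of nodes whose leaves all lie strictly to the left of $v$. Hence $i(v)$ is independent of the $H$ colors on the path to $v$, and $s_c(v)\in B_{i(v)}(c)$ with probability $m^{-H}$.

The final cost is at least $\sum_i|S_i\cap B_i(c)|$. This sum is at least the number of leaves for which the event occurs. □

**Observation 2.** *For every coloring $c$, we have $Opt\le m\,r\,2^H(D+1)^g\,n^{1/m}$.*

*Proof.* On every path, some color occurs at most $H/m$ times. Installing $T_i(c)$ at each facility $i$ is therefore feasible. It remains to bound $|T_i(c)\cap B_i(c')|$ for every $i$ and $c'$.

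This intersection corresponds to the set $J$ of leaves $v$ with three properties:

- $s_c(v)=s_{c'}(v)$;
- under $c'$, the path to $v$ has only color $i$;
- under $c$, the path to $v$ has color $i$ at most $H/m$ times.

Call a node *relevant* if it lies on the path to a leaf of $J$. Call it *synchronized* if it is relevant and has the same history under $c$ and $c'$. The parent of a synchronized node is synchronized.

We first count synchronized nodes. Among the synchronized children of a node, each one except the rightmost is a left sibling of a synchronized node. It therefore has the same color under $c$ and $c'$, and this color is $i$ because it is relevant. So every node has at most one synchronized child whose color under $c$ differs from $i$.

Consequently, a synchronized node of a given depth is determined by the depths at which its path has color $i$ under $c$, together with the children chosen at those depths. There are at most $H/m$ such depths. Each layer thus has at most
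$$E=2^Ha^{H/m}=2^Hn^{1/m}$$
synchronized nodes.

Now let $M_\ell$ be the number of relevant nodes in layer $\ell$. Layer $x$ has $r^x=n^{1/m}$ nodes in total, so $M_x\le E$. Let $u$ be a relevant node in layer $\ell$, where $x\le\ell<g$. Every relevant descendant $w$ of $u$ in layer $\ell+1$ satisfies
$$\varphi_{c,u}(\xi(w))=\varphi_{c',u}(\xi(w)).$$
If $u$ is not synchronized, there are fewer than $D$ such descendants. Otherwise there are at most $r$. Hence $M_{\ell+1}\le rE+DM_\ell$. By induction, $M_\ell\le rE(D+1)^{\ell-x}$, and so $|J|=M_g\le rE(D+1)^g$. Summing over the facilities proves the claim. □

Since $x\ge m$, we have $\log(D+1)=O(x)$. The two observations therefore give a ratio of at least
$$n^{1-1/m}\,2^{-O_m(x^2)}=k_0^\theta\,2^{-O_m(x^2)}.\tag{1}$$
Given a sufficiently large $k$, choose the largest $x$ with $k_0\le k$, and add $k-k_0$ free services that are never requested. Then $k/k_0=2^{O_m(x^2)}$ and $x\le\log^{1/3}k$. This proves our first theorem.

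**Theorem 1.** (Lower Bound). *For every fixed $m\ge2$ and all sufficiently large $k$, every randomized online algorithm for OFL-SUB has competitive ratio at least*
$$k^{\frac{m-1}{2m-1}}\;2^{-O_m(\log^{2/3}k)}.$$
*This holds even if all distances are zero and each request asks for one service.*

## 5 ONLINE ALGORITHM

We first give an algorithm for a partition problem without distances, and then use it as a subroutine for OFL-SUB.

**Definition 2.** (Online Partition). *There are $p$ bins. Bin $i$ has a known family $\mathcal A_i$ of subsets of $[k]$ that contains $\emptyset$ and is closed under taking subsets. A set is* splittable *over the bins if it equals $A_1\cup\dots\cup A_p$ for some $A_i\in\mathcal A_i$. Distinct elements of $[k]$ arrive one by one, with the promise that together they form a splittable set. Each must be placed irrevocably in a bin on arrival.*

Subsets of splittable sets are splittable. Let $Y_i$ be the content of bin $i$, and let
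$$\rho_i(B)=\max_{A\in\mathcal A_i}|A\cap B|.$$
We say that bin $i$ has *load at most $\kappa$* if $|B|\le\kappa\,\rho_i(B)$ for every $B\subseteq Y_i$.

We define recursively a procedure $\mathrm{Split}(p,t)$ for $p$ bins and at most $t$ arrivals, where $t$ is a positive integer. $\mathrm{Split}(1,t)$ puts every element in its only bin. Suppose now that $p\ge2$.

**Tests.** For $h\in\{0,\dots,k\}$, let $\mathcal B_h=\{B\subseteq[k]:\rho_p(B)\le h\}$. A *test of order $h$* is a triple $(h,P,Q)$ such that
$$P\in\mathcal A_p,\qquad Q\in\mathcal B_h,\qquad |P|+|Q|\le h\log_{3/2}(k+1).$$
With it we associate the family
$$\mathcal I(P,Q)=\{I\subseteq[k]:P\cup I\in\mathcal A_p,\ Q\cup I\in\mathcal B_h\},$$
which contains $\emptyset$. The *set of the test* is
$$N(P,Q)=\{e\in[k]:\ P\cup I\cup\{e\}\in\mathcal A_p\text{ for at most two thirds of the }I\in\mathcal I(P,Q)\}.$$
Put
$$L=1+\lceil\log(2k+1)\cdot\log_{3/2}(k+1)\rceil,$$
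so that $L\ge6$ and $L=O(\log^2k)$. A pair $(P,Q)$ as above can be written as a word of length $\lfloor h\log_{3/2}(k+1)\rfloor$ over $2k+1$ symbols. Hence there are at most $2^{h(L-1)}$ tests of order $h$.

**Batches.** Let $\lambda=\lceil t^{1-1/p}\rceil$. Every test has a current *batch* of elements. Each batch has a fixed weight and runs its own copy of $\mathrm{Split}(p-1,\lambda)$ with the families $\mathcal A_1,\dots,\mathcal A_{p-1}$. The decisions of these copies serve only as proposals. The first batch of a test of order $h$ starts empty and has weight $2^{-hL}$. The weight of a test is the weight of its current batch.

Let $X$ be the set of elements that have arrived so far, including the current one. A test with set $N$ is *alive* if $N\cap X$ is splittable over bins $1,\dots,p-1$.

**Procedure $\mathrm{Split}(p,t)$, on the arrival of $e$.**

1. Let $\mathcal T$ be the collection of alive tests whose sets contain $e$. If its total weight is at least 1, replace it by an inclusion-minimal subcollection of total weight at least 1.
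2. Add $e$ to the current batch of every test in $\mathcal T$. Each of these batches proposes a bin for $e$.
3. If $\mathcal T$ has total weight less than 1, put $e$ in bin $p$. Otherwise, put $e$ in a bin proposed by batches of total weight at least $1/(p-1)$.
4. Close every batch that now has $\lambda$ elements. If its weight was $w$, give its test a new empty batch of weight $\min\{1,2w\}$.

**Procedure Partition.** This procedure handles $m$ bins and needs no bound on the number of arrivals. If there are fewer bins, we add bins with family $\{\emptyset\}$.

Let $\tau=\lceil k^{m/(2m-1)}\rceil$. Before any arrival, choose a maximal collection of pairwise disjoint sets of size $\tau$, each belonging to some $\mathcal A_i$. Reserve each of them for such a bin $i$. An arriving element of a reserved set goes to the corresponding bin. All other elements are passed to a single copy of $\mathrm{Split}(m,m\tau)$.

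**Phases and Charges.** We now return to OFL-SUB. When request $j$ arrives, the algorithm computes the optimal cost $Opt_j$ for the first $j$ requests. If $Opt_j=0$, it installs the sets of an optimal solution and connects $j$ as that solution does. By subadditivity, these steps cost nothing in total.

Otherwise, let $\beta$ be the smallest number of the form $2^z$, $z\in\mathbb Z$, with $\beta\ge Opt_j$. A *phase* is a maximal run of requests with the same $\beta$. Each phase starts afresh and ignores earlier installations.

Let $q=\lfloor\log k\rfloor+1$, and let $\delta_\ell=2^\ell\beta/k$ for $0\le\ell\le q$. For every $F\subseteq[m]$ and every such $\ell$, the phase runs a copy $\Pi(F,\ell)$ of Partition, whose elements are services. Its bins are as follows.

- Each facility $i\in F$ has a bin with family $\{S:f_i(S)\le\beta\}$.
- If $F\ne[m]$, there is also a *waiting bin* with family $\{S:|S|\le k/2^\ell\}$.

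In either case there are at most $m$ bins. The phase also keeps a *charge* $y(s,F)$, initially zero, for every service $s$ and every $F\subseteq[m]$.

**Online Algorithm for OFL-SUB, on the arrival of request $j$.**

1. Start with radius $z=0$, and write $F(z)=\{i:d_{ij}\le z\}$.
2. While some service of $\sigma_j$ is installed at no facility of $F(z)$, take the first such service $s$, and increase $z$ and $y(s,F(z))$ at unit rate. Whenever a charge $y(s,F)$ reaches a value $\delta_\ell$, present $s$ to $\Pi(F,\ell)$. If $s$ is placed in the bin of facility $i$, install $s$ at $i$.
3. Connect $j$ to all facilities of $F(z)$.

**An Algorithm for Many Facilities.** When $m$ is large, we use the following simpler algorithm instead. For facility $i$, consider the budgets $2^\ell f_i(\{s\})$, where $s\in[k]$ and $0\le\ell\le\lceil\log k\rceil$. For each budget, choose a maximal collection of disjoint sets that have size at least $\sqrt k$ and cost at most that budget. These sets and all singletons are the *packages* of $i$. There are $M=O(mk^{3/2}\log k)$ packages in total. We treat a package $\pi$ of $i$ as a separate facility that offers $\pi$, costs $f_i(\pi)$, and has the distances of $i$.

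We solve the resulting instance by the method of Alon et al. (2006) and Markarian (2021). Keep a fraction $x_\pi$ for opening $\pi$ and a fraction $x_{j\pi}$ for connecting $j$ to $\pi$. Give each package an independent exponential threshold $\alpha_\pi$ of mean 1. (Markarian uses one common threshold, but our analysis needs independence.) On the arrival of $j$, put $\gamma_j=2\ln(2jk)$ and proceed as follows.

1. Increase the fractions, by the covering algorithm cited in Section 6, until $\sum_{\pi\ni s}\min\{x_\pi,x_{j\pi}\}\ge1$ for all $s\in\sigma_j$.
2. Open, and connect $j$ to, every package with $\gamma_j\min\{x_\pi,x_{j\pi}\}\ge\alpha_\pi$.
3. For each service of $\sigma_j$ still missing, open and connect to a package containing it that minimizes opening cost plus distance.

## 6 COMPETITIVE ANALYSIS

We analyze in turn the tests, the two partition procedures, and the facility location algorithms.

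**Separation by Tests.**

**Lemma 1.** *For every $A\in\mathcal A_p$ and $B\in\mathcal B_h$, there is a test of order $h$ whose set $N$ satisfies $N\cap A=\emptyset$ and $|B\setminus N|\le6h$.*

*Proof.* The definitions of $\mathcal I(P,Q)$ and $N(P,Q)$ make sense for all $P\in\mathcal A_p$ and $Q\in\mathcal B_h$. Symmetrically, let $N'(P,Q)$ be the set of elements $e$ such that $Q\cup I\cup\{e\}\in\mathcal B_h$ for at most two thirds of the $I\in\mathcal I(P,Q)$.

Both $\mathcal A_p$ and $\mathcal B_h$ are closed under taking subsets. So every $I\in\mathcal I(P,Q)$ belongs to both, and $|I|=\rho_p(I)\le h$. In particular,
$$1\le|\mathcal I(P,Q)|\le(k+1)^h.$$

Start with $P=Q=\emptyset$. As long as possible, either add an element of $A\cap N(P,Q)$ to $P$, or add an element of $B\cap N'(P,Q)$ to $Q$. This keeps $P\subseteq A$ and $Q\subseteq B$. Each step shrinks $\mathcal I(P,Q)$ to at most two thirds of its size. The process therefore stops after at most $h\log_{3/2}(k+1)$ steps, and the final triple $(h,P,Q)$ is a test.

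Write $\mathcal I$, $N$ and $N'$ for the final objects. Then $A\cap N=\emptyset$ and $B\cap N'=\emptyset$. An element $e\in B\setminus N$ lies in neither $N$ nor $N'$. Hence $I\cup\{e\}\in\mathcal I$ for more than one third of the $I\in\mathcal I$.

On the other hand, there are at most $2h|\mathcal I|$ pairs $(I,e)$ with $I\cup\{e\}\in\mathcal I$. Indeed, such a pair is determined by the set $I'=I\cup\{e\}$, the element $e\in I'$, and whether $I=I'$. Thus $|B\setminus N|\cdot|\mathcal I|/3\le2h|\mathcal I|$. □

**Loads in Split.**

**Lemma 2.** *For $p\ge2$, the batches created by $\mathrm{Split}(p,t)$, not counting those of its recursive copies, have total weight at most $6t/\lambda$.*

*Proof.* The first batches of all tests have total weight at most $\sum_{h\ge0}2^{h(L-1)}2^{-hL}=2$.

Every weight is at most 1. By the minimality in Step 1, each element therefore enters batches of total weight less than 2. A closed batch has $\lambda$ elements, so the closed batches have total weight at most $2t/\lambda$. Every batch that is not the first of its test has at most twice the weight of its closed predecessor. The total is thus at most $2+4t/\lambda$, and $\lambda\le t$. □

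**Lemma 3.** *In $\mathrm{Split}(p,t)$, every bin has load at most $C_p\,L\,t^{1-1/p}$, where $C_p=6^{p-1}(p-1)!$.*

*Proof.* We use induction on $p$. If $p=1$, then $Y_1\in\mathcal A_1$ and the load is at most 1. Let $p\ge2$.

*Bins $i<p$.* A batch receives an element only when its test is alive. At that moment, all its elements lie in $N\cap X$, so they form a set that is splittable over bins $1,\dots,p-1$. Every recursive copy thus receives a valid input of length at most $\lambda$. By induction, its proposals have load at most
$$\kappa=C_{p-1}\,L\,\lambda^{1-1/(p-1)}.$$

Let $B\subseteq Y_i$. For a batch $b$ of weight $w_b$, let $B_b$ be the set of elements of $B$ for which $b$ proposed bin $i$. Then $|B_b|\le\kappa\rho_i(B_b)\le\kappa\rho_i(B)$. By Step 3 and Lemma 2,
$$|B|\le(p-1)\sum_bw_b|B_b|\le(p-1)\frac{6t}{\lambda}\,\kappa\,\rho_i(B)=C_p\,L\,t\,\lambda^{-1/(p-1)}\rho_i(B).$$
Since $\lambda^{1/(p-1)}\ge t^{1/p}$, this is the claimed bound.

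*Bin $p$.* Write the set of all arrivals as $A_1\cup\dots\cup A_p$ with $A_i\in\mathcal A_i$. Let $B\subseteq Y_p$ and $h=\rho_p(B)$. Lemma 1 gives a test of order $h$ whose set $N$ is disjoint from $A_p$ and satisfies $|B\setminus N|\le6h$. All arrivals in $N$ lie in $A_1\cup\dots\cup A_{p-1}$, so this test is always alive.

Consider an element $e\in B\cap N$. Since $e$ went to bin $p$, the alive tests containing it had total weight less than 1, and Step 1 discarded none of them. So $e$ entered a batch of our test, and that batch had weight less than 1. The test has at most $hL$ such batches, each with at most $\lambda$ elements. Therefore
$$|B|\le(6+\lambda L)\,h\le3L\,t^{1-1/p}\rho_p(B),$$
where we used $L\ge6$ and $\lambda\le2t^{1-1/p}$. Finally, $C_p\ge3$. □

**Contents of the Bins in Partition.**

**Lemma 4.** *In Partition, each $Y_i$ is a union of at most $R$ members of $\mathcal A_i$, where $R=2^{O(m\log m)}k^\theta\log^3k$.*

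*Proof.* There are at most $k/\tau\le k^\theta$ reserved sets. By maximality, every member of every $\mathcal A_i$ has fewer than $\tau$ unreserved elements. The input is splittable, so at most $m\tau$ unreserved elements arrive. Lemma 3 applies to them and gives loads at most
$$\kappa=C_mL(m\tau)^{1-1/m}\le2m\,C_m\,L\,k^\theta.$$

Cover the unreserved elements of bin $i$ greedily by members of $\mathcal A_i$ contained in them. By the definition of load, each step covers at least a $1/\kappa$ fraction of the remaining elements. After $\lfloor\kappa\ln k\rfloor+1$ steps, none remains. We may therefore take $R=k^\theta+\kappa\ln k+1$. □

In particular, a bin with family $\{\emptyset\}$ stays empty.

**Algorithm's Cost in a Phase.** Fix a phase with budget $\beta$.

**Lemma 5.** *The services presented to each $\Pi(F,\ell)$ are distinct and form a splittable set.*

*Proof.* Charges only increase, so a service is presented to $\Pi(F,\ell)$ at most once.

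Fix an optimal solution for all requests up to the end of the phase. It costs at most $\beta$. Let $T_i$ be the set it installs at facility $i$. For $i\in F$, this set belongs to the family of bin $i$. Put $Z=[k]\setminus\bigcup_{i\in F}T_i$. If $F=[m]$, no service of $Z$ is requested in the phase, and we are done.

Let $F\ne[m]$. Suppose that a charge $y(s,F)$ with $s\in Z$ grows at radius $z$ during request $j$. Then $s\in\sigma_j$ and $F=F(z)$. The optimal solution must connect $j$ to a facility outside $F$, whose distance exceeds $z$. Hence the total growth of these charges during request $j$ is at most the connecting cost of $j$ in that solution. Summing over the requests gives
$$\sum_{s\in Z}y(s,F)\le\beta.$$
At most $\beta/\delta_\ell=k/2^\ell$ services of $Z$ are therefore presented to $\Pi(F,\ell)$. They form a member of the family of the waiting bin. All other presented services lie in the sets $T_i$, $i\in F$. □

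Lemma 4 thus applies to every copy $\Pi(F,\ell)$. The set that one copy installs at one facility is a union of at most $R$ sets of cost at most $\beta$. By subadditivity, the installation cost of the phase satisfies
$$Cost_{\mathrm{inst}}\le m\,2^m(q+1)R\beta.\tag{2}$$

Next we bound the charges. A charge $y(s,F)$ grows beyond $\delta_\ell$ only if $\Pi(F,\ell)$ put $s$ in its waiting bin, since otherwise $s$ is installed at a facility of $F$. For $\ell=q$, we have $k/2^q<1$, so the waiting bin is either absent or has family $\{\emptyset\}$. No charge therefore exceeds $\delta_q$. In particular, Step 2 ends after finitely many events, and every request is served.

Since $\delta_{\ell+1}-\delta_\ell=\delta_\ell$, the final value of $y(s,F)$ is at most $\delta_0$ plus the sum of $\delta_\ell$ over the levels $\ell$ at which $s$ was put in the waiting bin. By Lemma 4, that bin holds at most $Rk/2^\ell$ services. Hence, for every $F$,
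$$\sum_sy(s,F)\le k\delta_0+\sum_{\ell=0}^{q-1}\frac{Rk}{2^\ell}\,\delta_\ell=(1+qR)\beta.$$
A request with final radius $z$ pays at most $mz$ for its connections, and it has increased the total charge by exactly $z$. The connecting cost of the phase therefore satisfies
$$Cost_{\mathrm{conn}}\le m\,2^m(1+qR)\beta.\tag{3}$$

By subadditivity, the total cost is at most the sum of the costs of the phases. Their budgets are distinct powers of two, each less than $2\,Opt$, so they sum to at most $4\,Opt$. Inequalities (2) and (3) now give the main upper bound.

**Theorem 2.** (Upper Bound). *For all $m,k\ge2$, there is a deterministic online algorithm for OFL-SUB, with unrestricted running time, whose competitive ratio is*
$$2^{O(m\log m)}\;k^{\frac{m-1}{2m-1}}\log^4k$$
*for any number of requests. Together with Theorem 1, this shows that for every fixed $m\ge2$ the optimal deterministic and randomized ratios are both $k^{\frac{m-1}{2m-1}\pm o(1)}$.*

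**Remark.** Suppose it is known in advance that at most $\nu$ distinct services will be requested. Then every $\Pi(F,\ell)$ can run $\mathrm{Split}(m,\nu)$ directly, and the same proof gives the ratio $O_m(\nu^{1-1/m}\log^4k)$. The exponent $1-1/m$ is optimal as well. This follows from (1), since those instances have $\nu=n$ and $k_0\le n^2$.

**Algorithm's Cost with Many Facilities.** Let $Opt'$ be the optimum of the package instance. We first show that $Opt'\le3\sqrt k\,Opt$.

Let $T\neq\emptyset$ be the set that an optimal solution installs at facility $i$, and let $s\in T$ maximize $f_i(\{s\})$. Then $f_i(\{s\})\le f_i(T)\le kf_i(\{s\})$, so one of the budgets lies in $[f_i(T),2f_i(T)]$. Its collection has at most $\sqrt k$ sets. By maximality, they leave fewer than $\sqrt k$ services of $T$ uncovered, and we cover these by singletons. Thus $T$ is covered by at most $2\sqrt k$ packages of total cost at most $3\sqrt kf_i(T)$. Replacing each connection to $i$ by connections to these packages proves the claim.

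For Step 1, we use the following result (Buchbinder and Naor, 2009, Chapter 4). Suppose that constraints of the form $\sum_{e\in K}x_e\ge1$, with $|K|\le M$, arrive online, and that the costs are nonnegative and linear. Then a deterministic algorithm maintains a nondecreasing feasible solution whose cost is $O(\log M)$ times the optimum.

For each $j$ and $s\in\sigma_j$, we present one constraint for every way of choosing either $x_\pi$ or $x_{j\pi}$ for each package $\pi\ni s$. Together, these constraints are equivalent to the inequality in Step 1. Every integral solution satisfies them, so the fractional cost is $O(\log M)\,Opt'$.

In Step 2, a package or connection with final fraction $x$ is purchased with probability at most $\Pr[\alpha_\pi\le\gamma_nx]\le\gamma_nx$. The expected cost of this step is therefore $O(\gamma_n\log M)\,Opt'$.

The fractions do not depend on the thresholds, and the thresholds are independent. A service $s\in\sigma_j$ is thus missing after Step 2 with probability at most
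$$\prod_{\pi\ni s}e^{-\gamma_j\min\{x_\pi,x_{j\pi}\}}\le(2jk)^{-2}.$$
Each purchase in Step 3 costs at most $Opt'$, so this step has expected cost at most $\sum_jk(2jk)^{-2}Opt'\le Opt'$. Finally, merging the packages opened at each facility does not increase the cost.

**Theorem 3.** (Arbitrary Number of Facilities). *There is a randomized $O(\sqrt k\log(mk)\log(nk))$-competitive online algorithm for OFL-SUB, with unrestricted running time.*

This analysis pays in full for every package and for every connection to a package. The bound therefore also holds when services are frozen at opening and several facilities may share a location. In that model, the factor $\sqrt k$ is necessary (Castenow et al., 2020).

## 7 CONCLUDING REMARKS & FUTURE WORK

We have determined the optimal exponent of $k$ for online non-metric facility location with monotone subadditive installation costs, for every fixed number of facilities. A factor of $2^{O_m(\log^{2/3}k)}$ remains between Theorems 1 and 2, and we do not know which bound is closer to the truth.

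The factor $2^{O(m\log m)}$ in Theorem 2 comes from the recursive vote and from treating each set of facilities separately. Reducing it would show how the ratio behaves when $m$ grows with $k$.

Finally, our main algorithm enumerates exponentially many tests. It would be useful to identify succinctly described cost functions, beyond those of OFL-SIC, for which similar ratios can be reached in polynomial time.
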